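\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\RMS}{RMS}
\DeclareMathOperator{\kurt}{kurt}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\allowdisplaybreaks[1]
\title{\bfseries Position Effects of Any Size:\\ Joint Attenuation in Round-Robin AI Rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Judge-aware Bradley--Terry models fit candidate scores and judge sensitivities together. Liu et al.\ (2026) showed that, with scores held fixed and quality gaps small, an omitted position effect multiplies a judge's sensitivity by about \(1-D^2\), where \(D\) is the judge's net first-slot preference. Their theorem for the joint population fit covers only sufficiently small omitted effects and a fixed panel. We remove both restrictions for balanced round robins in which position is the only omitted effect. For position effects of any size, a global minimizer exists, and each of its log-odds equals \(1-D^2\) times the true log-odds, up to a factor \(\exp\{O(\min(\Delta,\Delta^2))\}\). Here \(\Delta\) is the largest true quality log-odds and the implied constant is absolute. The order of the exponent is optimal. For general identified designs and further omitted covariates, we expand the fit around the attenuated parameter, assuming that the misfit left after attenuation is small. This expansion contains the earlier theorem. When each judge's design is well connected and the score range is comparable to the standard deviation of the scores, its constants are uniform in the panel and the position effects, and the nonconvex loss has exactly one stationary point. Two examples show that existence and uniqueness can fail without conditions of this kind.
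\end{abstract}

\section{Introduction}
\label{sec:intro}

Language models are often ranked by asking LLM judges to choose between pairs of responses and fitting a Bradley--Terry model to the verdicts \citep{bradley1952}. Judge-aware versions assign log-odds \(\gamma_k(s_a-s_b)\) to the event that judge \(k\) prefers candidate \(a\) to candidate \(b\), and estimate the scores \(s\) and the sensitivities \(\gamma\) together \citep{jin2020,xu2026,qian2026}. \citet{liu2026} showed that a preference for one display slot distorts these sensitivities, even when both orders are shown equally often. With scores held fixed and gaps near zero, a position effect \(\beta\) multiplies the fitted sensitivity by approximately \(1-D^2\), where \(D=\tanh(\beta/2)\).

For the joint fit, their Theorem~1 gives a local answer. Fix the candidates, the judges and the design. If the omitted coefficients \(\varepsilon\) are sufficiently small, then, under smoothness and identification conditions, the population minimizer \(\xi^\dagger\) exists, is unique and satisfies
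\begin{equation}
\label{eq:source}
\xi^\dagger-\xi^*=(H^*)^{-1}B^*\varepsilon+O(\norm{\varepsilon}^2).
\end{equation}
Here \(\xi^*\) is the true parameter, \(H^*\) is the information matrix, and \(B^*\) is the cross-information with the omitted covariates. Neither the radius nor the remainder is quantified. Under balanced presentation the position columns of \(B^*\) vanish, so all of the attenuation lies in the remainder.

However, the position effects of interest are not small. \citet[Table~D2]{liu2026} estimate \(|D|>0.7\) for five of eighteen judges. To see the difficulty, take true sensitivity one and \(\beta=4\). The order-averaged log-odds are about \(0.07\) times the true log-odds near a tie, and about \(0.27\) times the true log-odds at a gap of four. No single slope reproduces both. The joint fit therefore moves the scores, and the moved scores change the fitted sensitivity of every other judge. \citet{liu2026} found empirically that joint fits still follow \(1-D^2\). Can this be proved when position effects are large and the panel grows?

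We show that it can. Write \(\Delta\) for the largest true quality log-odds and \(\bar D\) for the largest net position preference in absolute value. All results concern the unpenalized population loss. The contributions are as follows.

\begin{enumerate}
\item \textbf{Attenuation without smallness.} Consider a balanced round robin with position as the only omitted effect. A global minimizer always exists. For every judge and pair, its log-odds equal \(1-D_k^2\) times the true log-odds, with log error at most \(20\Delta+6\). For bounded \(\Delta\), the log error is also \(O(\bar D^2\Delta^2)\). The constants do not depend on the numbers of candidates and judges, their parameters, or the position effects. The resulting worst-case order \(\min(\Delta,\Delta^2)\) is optimal (Theorem~\ref{thm:global}).
\item \textbf{Uniform parameter shifts.} For any identified design, we expand the fit around the attenuated parameter. Only the misfit left after attenuation must be small, and Equation~\eqref{eq:source} is a special case. Under an explicit regularity condition on the design and scores, the constants depend only on the regularity constant and a bound on \(\Delta\). The minimizer is then the only stationary point (Theorem~\ref{thm:shift}).
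\item \textbf{Limits.} For every nonzero position effect, some identified balanced design has no minimizer. Some balanced round robin has two distinct global minimizers (Proposition~\ref{prop:limits}).
\end{enumerate}

\section{Related Work}
\label{sec:related}

\textbf{Judge-aware aggregation.} \citet{jin2020} study annotator-specific scales in Thurstone and Bradley--Terry models. \citet{xu2026} and \citet{qian2026} use this structure for LLM judges. \citet{xu2026} prove identification and asymptotic normality for a fixed panel. \citet{yu2026} add low-rank disagreement and prove local convergence of an alternating algorithm. \citet{yang2026} give entrywise guarantees on general graphs for the correctly specified Bradley--Terry model, whose loss is convex. Our results concern global minimizers of a loss that is both nonconvex and misspecified.

\textbf{Omitted position.} The closest work is \citet{liu2026}, from which we take the setting and the factor \(1-D^2\). We also borrow their inverse-sensitivity coordinates in one step of Appendix~\ref{app:shift}. \citet{cai2026} give the exact pair-dependent attenuation of an order-averaged probability and note that a Bradley--Terry fit to such probabilities is generically misspecified. Their identity is the starting point of Lemma~\ref{lem:curve}. We know of no earlier bound on the jointly fitted sensitivities for position effects of arbitrary size.

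\textbf{Statistical foundations.} Attenuation from omitted covariates in logistic regression is classical \citep{gail1984,neuhaus1993}, as is the factor at zero effect for a random intercept \citep{neuhaus1991}. We study pseudo-true parameters in the sense of \citet{white1982}; see \citet{pukdee2026} for Bradley--Terry models. Bradley--Terry fits to uniformly sampled pairs rank by Borda count even under misspecification \citep{siththaranjan2024}. Our order-preservation statement uses the same mechanism, and the new part is the control of the sizes of the gaps. Finally, the judge-aware fit resembles weighted rank-one approximation. That problem is NP-hard in general \citep{gillis2011}, although positivity and connectivity can exclude spurious local minima in rank-one recovery \citep{fattahi2020}.

\section{Judge-Aware Ranking with Omitted Effects}
\label{sec:model}

\subsection{Observation}

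There are \(M\ge2\) candidates and \(K\ge1\) judges. A record shows distinct candidates \(a\) and \(b\), in that order, to judge \(k\). Judge \(k\) has frequency \(\rho_k>0\). Let \(\pi_k(a,b)=\pi_k(b,a)\) be half the probability that judge \(k\) receives the unordered pair \(\{a,b\}\), and let \(E_k\) denote the average over \((a,b)\sim\pi_k\). The pairs with \(\pi_k(a,b)>0\) form the graph of judge \(k\).

The design is \emph{balanced} if \((a,b,k)\) and \((b,a,k)\) are always equally likely. It is a \emph{round robin} if every judge receives all unordered pairs with equal probability.

\subsection{Model}

The true mean score of the first slot is
\begin{equation}
\label{eq:truth}
\mu=\sigma(\eta^*_{abk}+\beta+z^\top\varepsilon),
\qquad
\eta^*_{abk}=\gamma_k^*(s_a^*-s_b^*).
\end{equation}
Here \(\sigma\) is the logistic function, \(\gamma_k^*>0\), the scores \(s^*\) are not all equal, and \(z\) is an almost surely finite vector of further omitted covariates. Given \(k\), the position effect \(\beta\) is a real random variable independent of \((a,b)\). It may be a constant for each judge, as in \citet{liu2026}, or vary across prompts. We assume throughout that the design is balanced or that \(\beta=0\). In the second case, position may be included in \(z\).

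The fitted model has predictor \(\eta_{abk}(\xi)=\gamma_k(s_a-s_b)\). Its parameter is \(\xi=(s,\log\gamma)\), with \(\sum_a s_a=0\) and \(\gamma_{\mathrm{ref}}=1\) for one reference judge. The true parameter obeys the same constraints, and gradients are taken within this linear space. The population loss is
\begin{equation}
\label{eq:loss}
\mathcal L(\xi)=E\bigl[\log\{1+e^{\eta(\xi)}\}-\mu\,\eta(\xi)\bigr],
\end{equation}
and a dagger marks a global minimizer. We write \(r(\xi)=\nabla_\xi\eta(\xi)\) and \(H(\xi)=E[\sigma'(\eta)rr^\top]\). The design is \emph{identified} if \(H^*=H(\xi^*)\succ0\).

The scale-invariant sensitivity is \(\kappa_k=\gamma_k\RMS(s)\), where \(\RMS(s)^2=M^{-1}\sum_as_a^2\). We also write \(\osc(s)=\max_as_a-\min_as_a\).

\subsection{The attenuated parameter}

Define
\begin{equation}
\label{eq:D}
D_k^2=E[\tanh^2(\beta/2)\mid k],\quad
\bar D^2=\max_kD_k^2,\quad
\Delta_k=\gamma_k^*\osc(s^*),\quad
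\Delta=\max_k\Delta_k .
\end{equation}
Note that \(\bar D<1\) however large the position effects are, and that \(\Delta\) does not involve them. The \emph{attenuated parameter} \(\xi^\circ\) is the parameter whose predictor is
\[
\eta^\circ_{abk}=(1-D_k^2)\,\eta^*_{abk}.
\]
Let \(m_k(a,b)=1-m_k(b,a)\) be the mean score of \(a\) against \(b\) under judge \(k\), pooled over both display orders. We measure the misfit left after attenuation by
\begin{equation}
\label{eq:delta}
\delta=\max_k\ \max_{\pi_k(a,b)>0}\
\frac{4\,|m_k(a,b)-\sigma(\eta^\circ_{abk})|}{(1-D_k^2)\Delta_k}.
\end{equation}
If \(|z^\top\varepsilon|\le Z_k\) on the records of judge \(k\), Appendix~\ref{app:prelim} shows that
\begin{equation}
\label{eq:deltabound}
\delta\le3\bar D^2\sinh^2(\Delta/2)+e^{\Delta}\max_k\frac{e^{Z_k}-1}{\Delta_k}.
\end{equation}
This bound stays finite as the position effects diverge.

\section{How Omitted Order Moves the Joint Fit}
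\label{sec:results}

Section~\ref{sec:rr} treats round robins with no smallness assumption. Section~\ref{sec:general} treats general designs and further omitted covariates. Section~\ref{sec:limits} shows what can fail outside these settings.

\subsection{Joint attenuation for position effects of any size}
\label{sec:rr}

The following theorem compares every fitted log-odds with its attenuated value.

\begin{theorem}[Joint attenuation on round robins]
\label{thm:global}
Suppose the design is a balanced round robin and \(\varepsilon=0\). There is an absolute constant \(A\) such that the following hold for all \(M\), \(K\), judge frequencies, scores, sensitivities and position effects.
\begin{enumerate}
\item[(a)] A global minimizer exists. Every global minimizer orders the candidates as \(s^*\) does, including ties.
\item[(b)] For every global minimizer, every judge \(k\) and every pair with \(s_a^*\ne s_b^*\),
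\begin{equation}
\label{eq:main}
\left|\log\frac{\eta^\dagger_{abk}}{(1-D_k^2)\,\eta^*_{abk}}\right|
\le\min\bigl\{20\Delta+6,\ Ae^{A\Delta}\bar D^2\Delta^2\bigr\}.
\end{equation}
\item[(c)] If \(Ae^{A\Delta}\bar D^2\Delta^2\le1\), the global minimizer is unique.
\end{enumerate}
\end{theorem}

The error in Equation~\eqref{eq:main} is relative. It therefore applies to nearly tied candidates, to rarely used judges, and to judges whose factor \(1-D_k^2\) is close to zero. In particular, the position effects of the other judges can change the fitted log-odds of judge \(k\) only by a factor determined by \(\Delta\). Once \(\Delta\) is below an absolute constant, part~(c) covers all position effects.

\medskip\noindent\textbf{Remark.} The right side of Equation~\eqref{eq:main} is at most an absolute multiple of \(\min(\Delta,\Delta^2)\). This order is optimal for every \(\Delta\). With two candidates and one judge, the left side tends to \(\log(\sinh\Delta/\Delta)\) as \(\beta\to\infty\). For \(\Delta\le1\), the same example attains the order \(\bar D^2\Delta^2\) for every \(\bar D\) (Appendix~\ref{app:kappa}). We do not claim optimal numerical constants, or optimal joint dependence when \(\bar D\) is small and \(\Delta\) is large.

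\begin{corollary}[Jointly fitted sensitivities]
\label{cor:kappa}
In the setting of Theorem~\ref{thm:global}, the bound in Equation~\eqref{eq:main} also holds for \(|\log[\kappa_k^\dagger/\{(1-D_k^2)\kappa_k^*\}]|\). If each judge's position effect is constant and \(\Delta\le1\), every global minimizer satisfies
\begin{equation}
\label{eq:kappa}
\frac{\kappa_k^\dagger}{\kappa_k^*}
=(1-D_k^2)\left[1+\frac{D_k^2(1+D_k^2)}{12}\{3+\kurt(s^*)\}(\kappa_k^*)^2+O(\bar D^2\Delta^4)\right].
\end{equation}
Here \(\kurt(s)=M^{-1}\sum_as_a^4/\RMS(s)^4\), and the implied constant is absolute.
\end{corollary}

The leading correction to \(1-D_k^2\) is nonnegative and does not involve the other judges. Appendices~\ref{app:global} and~\ref{app:kappa} contain the proofs.

\subsection{Parameter shifts on general designs}
\label{sec:general}

We now allow general designs and \(\varepsilon\ne0\). Parameter changes are measured entrywise, by
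\[
\norm{\xi-\tilde\xi}=\max\left\{\frac{\osc(s-\tilde s)}{\osc(s^\circ)},\ \max_k|\log\gamma_k-\log\tilde\gamma_k|\right\}.
\]
Let \(\alpha_k\propto\rho_k\{(1-D_k^2)\gamma_k^*\}^2\), with \(\sum_k\alpha_k=1\), be the effective judge weights. For \(\Lambda\ge1\), call the design and scores \emph{\(\Lambda\)-regular} if the following hold.
\begin{enumerate}
\item \textbf{Spread.} \(\osc(s^*)\le\Lambda\RMS(s^*)\).
\item \textbf{Load.} \(\sum_b\pi_k(a,b)\le\Lambda/M\) for all \(a\) and \(k\).
\item \textbf{Connectivity.} For each judge, either \(\pi_k(a,b)\ge1/(\Lambda M^2)\) for all \(a\ne b\), or
\[
E_k(h_a-h_b)^2\ge\frac{2(1+\log M)}{\Lambda}\RMS(h)^2
\quad\text{whenever }\textstyle\sum_ah_a=0 .
\]
\end{enumerate}
Different judges may have different graphs. With equally spaced scores, every round robin is \(4\)-regular, and regular expanders give \(\Lambda=O(\log M)\). Whenever each judge's graph is connected, some finite \(\Lambda\) works, and it does not depend on \(\rho\), \(\gamma^*\) or \(\beta\).

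\begin{theorem}[Uniform parameter shifts]
\label{thm:shift}
Suppose \(H^*\succ0\) and \(\Delta\le\Delta_0\). There is a constant \(C\) such that, if \(\delta\le1/C\), the global minimizer exists, is unique, satisfies \(\norm{\xi^\dagger-\xi^\circ}\le C\delta\), and has the expansion
\begin{equation}
\label{eq:shift}
\Bigl\|\xi^\dagger-\xi^\circ-H(\xi^\circ)^{-1}E\bigl[\{\mu-\sigma(\eta^\circ)\}\,r(\xi^\circ)\bigr]\Bigr\|\le C\delta^2 .
\end{equation}
\begin{enumerate}
\item[(a)] In general, \(C\) depends only on \(\Delta_0\), the distributions \(\pi_k\), the vector \(s^*/\osc(s^*)\), and a positive lower bound on \(\min_k\alpha_k\).
\item[(b)] Under \(\Lambda\)-regularity, \(H^*\succ0\) holds automatically and \(C\) depends only on \(\Delta_0\) and \(\Lambda\). For \(\delta\le1/C\), the minimizer is then the only stationary point of \(\mathcal L\) in the whole parameter space.
\end{enumerate}
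\end{theorem}

Part~(a) contains Theorem~1 of \citet{liu2026}. Take \(\beta=0\), so that \(\xi^\circ=\xi^*\). Their matrix \(B^*=E[\sigma'(\eta^*)r(\xi^*)z^\top]\) requires \(E\norm z<\infty\), which gives \(\delta=O(\norm\varepsilon)\). The expectation in Equation~\eqref{eq:shift} is \(-\nabla_\xi\mathcal L(\xi^*)\), and their smoothness assumption makes it \(B^*\varepsilon+O(\norm\varepsilon^2)\). This is Equation~\eqref{eq:source}.

\begin{corollary}[Attenuation on general balanced designs]
\label{cor:general}
In either case of Theorem~\ref{thm:shift}, suppose the design is balanced and \(\varepsilon=0\). For a constant \(C\) with the same dependence, \(\bar D^2\Delta^2\le1/C\) implies
\[
\left|\frac{\kappa_k^\dagger}{(1-D_k^2)\kappa_k^*}-1\right|\le C\bar D^2\Delta^2
\qquad\text{for every }k .
\]
\end{corollary}

Scaling down the scores does not change \(C\). The factor \(1-D_k^2\) is therefore the small-gap limit of the joint fit on every identified balanced design, for any fixed position effects. Under \(\Lambda\)-regularity, the convergence is uniform over all position effects. Appendices~\ref{app:laplace} and~\ref{app:shift} contain the proofs.

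\subsection{Existence and uniqueness}
\label{sec:limits}

Theorem~\ref{thm:global}(a) restricts the design, and Theorem~\ref{thm:global}(c) restricts the parameters. Neither restriction can simply be dropped.

\begin{proposition}[Failure of existence and of uniqueness]
\label{prop:limits}
Let \(\varepsilon=0\).
\begin{enumerate}
\item[(a)] For every constant position effect \(\beta\ne0\), there are scores and an identified balanced design, with four candidates and two judges, for which \(\mathcal L\) has no minimizer.
\item[(b)] There is a balanced round robin, with two judges and constant position effects, for which \(\mathcal L\) has at least two global minimizers with different predictors.
\end{enumerate}
\end{proposition}

In part~(a), the loss drives the sensitivity of an informative judge to zero. In part~(b), one judge mainly separates two large groups of candidates, while a judge with a strong position effect separates only two outliers from the rest. A compromise between their preferred scores is never optimal. Appendix~\ref{app:limits} gives both constructions.

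\section{Conclusion}

On balanced round robins with position as the only omitted effect, the factor \(1-D^2\) describes every jointly fitted log-odds, up to an error controlled by the range of the true log-odds alone. On other identified designs, the fit has an expansion around the attenuated parameter whenever the remaining misfit is small. Under regularity, that expansion is uniform and there is no other stationary point. These are population statements. They describe the bias of the fit and do not bound sampling error.

\clearpage\appendix
\numberwithin{equation}{section}

\section{Proofs and derivations}

\subsection{Rescaled loss and response curves}
\label{app:prelim}

We rescale each judge by its attenuated sensitivity. After this change, no estimate degenerates as \(D_k^2\to1\).

For \(h\in\mathbb R^M\), let \(\nabla h\) be the function \((a,b)\mapsto h_a-h_b\). Call \(h\) centered if \(\sum_ah_a=0\). Put
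\[
t=\frac{s^*}{\osc(s^*)},\quad x=\nabla t,\quad
u=\frac{s}{\osc(s^\circ)},\quad y=\nabla u,\quad
g_k=\frac{\gamma_k}{\gamma_k^\circ},\quad
\theta_k=(1-D_k^2)\Delta_k .
\]
Then \(|x|\le1\), \(0<\theta_k\le\Delta\), \(\alpha_k\propto\rho_k\theta_k^2\), \(\eta^\circ=\theta_kx\) and \(\eta(\xi)=\theta_kg_ky\). Define
\[
\phi_k(p)=\frac2{\theta_k}\tanh\frac{\theta_kp}2,\qquad
\Phi_k(p)=\int_0^p\phi_k,\qquad
n_k=\frac4{\theta_k}\Bigl(m_k-\frac12\Bigr),\qquad
R_k=\phi_k(g_ky)-n_k .
\]
The functions \(x,y,n_k,R_k\) change sign when \(a\) and \(b\) are exchanged. Equation~\eqref{eq:delta} says that \(\delta\) is the largest value of \(|n_k-\phi_k(x)|\) on observed pairs.

The loss of a record equals \(\log2+\log\cosh(\eta/2)-(\mu-\frac12)\eta\). Pooling the two orders shows that \(\mathcal L-\log2\) is a positive multiple of
\begin{equation}
\label{eq:M}
\mathcal M(u,g)=\sum_k\alpha_kE_k\bigl[\Phi_k(g_ky)-n_kg_ky\bigr].
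\end{equation}
We have \(e^{-\theta_k|p|}\le\phi_k'(p)\le1\), \(|\phi_k''|\le\Delta\) and \(0\le\Phi_k(p)\le p^2/2\). In particular,
\begin{equation}
\label{eq:growth}
\theta_k|p|\le\Delta\quad\Longrightarrow\quad
|\phi_k(p+q)-\phi_k(p)|\ge e^{-2\Delta}\min(|q|,1)\quad\text{for all }q\in\mathbb R .
\end{equation}
When \(\varepsilon=0\), we have \(n_k=\psi_k(x)\), where
\[
\psi_k(x)=\frac2{\theta_k}E\bigl[\sigma(\Delta_kx+\beta)+\sigma(\Delta_kx-\beta)-1\bigm|k\bigr].
\]
Let \(\ell_k=\phi_k^{-1}\circ\psi_k\), so that \(\theta_k\ell_k(x)\) is the order-averaged log-odds. Put
\[
\nu=3\bar D^2\sinh^2(\Delta/2)\le e^\Delta\bar D^2\Delta^2 .
\]

\begin{lemma}[Response curves]
\label{lem:curve}
The functions \(\psi_k\) and \(\ell_k\) are odd and increasing. For \(|x|\le1\),
\begin{gather*}
e^{-\Delta}\le\psi_k'(x)\le e^\Delta,\qquad |\psi_k'(x)-\phi_k'(x)|\le\nu,\\
\theta_k|\ell_k(x)|\le\Delta,\qquad
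e^{-\Delta}|x|\le|\ell_k(x)|\le e^{2\Delta}|x|,\qquad
|\ell_k(x)-x|\le e^\Delta\nu|x| .
\end{gather*}
If the position effect of judge \(k\) is constant, then, with \(T=\tanh(\Delta_kx/2)\),
\begin{equation}
\label{eq:ellprime}
\ell_k'(x)=\frac{1+D_k^2T^2}{1-D_k^4T^2}.
\end{equation}
\end{lemma}

\begin{proof}
Put \(d=\tanh(\beta/2)\) and \(T=\tanh(\Delta_kx/2)\). The addition formula for \(\tanh\) gives the identity also used by \citet{cai2026},
\begin{equation}
\label{eq:avgid}
\sigma(\Delta_kx+\beta)+\sigma(\Delta_kx-\beta)-1=\frac{(1-d^2)T}{1-d^2T^2}.
\end{equation}
Let \(\widetilde E\) be the expectation given \(k\), reweighted by \((1-d^2)/(1-D_k^2)\). Differentiation gives
\[
\psi_k'(x)=(1-T^2)\,\widetilde E\,\frac{1+d^2T^2}{(1-d^2T^2)^2}.
\]
This lies between \(1-T^2\ge e^{-\Delta}\) and \((1+T^2)/(1-T^2)=\cosh(\Delta_kx)\le e^\Delta\). By Jensen's inequality, \(\widetilde Ed^2=(D_k^2-E[d^4\mid k])/(1-D_k^2)\le D_k^2\). Since \((1+w)/(1-w)^2-1\le3w/(1-w)^2\),
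\[
0\le\psi_k'(x)-(1-T^2)\le\frac{3D_k^2T^2}{1-T^2}\le\nu .
\]
Concavity of \(\tanh\) on \([0,\infty)\) gives \((1-D_k^2)|T|\le|\tanh(\theta_kx/2)|\le|T|\). Hence
\[
0\le\phi_k'(x)-(1-T^2)\le2D_k^2T^2\le\nu,
\]
and therefore \(|\psi_k'-\phi_k'|\le\nu\).

The right side of \eqref{eq:avgid} is at most \(|T|\) in absolute value, so \(\theta_k|\ell_k(x)|\le\Delta\). Thus \(\phi_k'\in[e^{-\Delta},1]\) on an interval containing \(0\), \(x\) and \(\ell_k(x)\). The remaining bounds follow from \(\phi_k(\ell_k(x))=\psi_k(x)\) and the mean value theorem. For constant \(\beta\), Equation~\eqref{eq:avgid} gives
\[
\phi_k'(\ell_k(x))=\frac{(1-T^2)(1-D_k^4T^2)}{(1-D_k^2T^2)^2},
\]
which proves \eqref{eq:ellprime}.
\end{proof}

\noindent\textbf{Derivation of Equation~\eqref{eq:deltabound}.} Lemma~\ref{lem:curve} gives \(|\psi_k(x)-\phi_k(x)|\le\nu\). Since \(|(\log\sigma')'|\le1\),
\[
|\mu-\sigma(\eta^*+\beta)|\le\sigma'(\beta)\,e^\Delta(e^{Z_k}-1).
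\]
Also \(4E[\sigma'(\beta)\mid a,b,k]=1-D_k^2\). Hence \(|n_k-\psi_k(x)|\le e^\Delta(e^{Z_k}-1)/\Delta_k\), and the two bounds add.

\medskip
To prove existence, we temporarily allow zero sensitivities. Call \((u,g)\) \emph{critical} if \(u\) is centered, \(g\ge0\), \(g\ne0\), and
\begin{align}
\sum_k\alpha_kg_k\sum_b\pi_k(a,b)R_k(a,b)&=0&&\text{for every }a,\label{eq:S}\\
E_k[yR_k]&\ge0&&\text{for every \(k\), with equality if }g_k>0.\label{eq:J}
\end{align}
The map \((u,g)\mapsto(cu,g/c)\), \(c>0\), preserves the predictor and these conditions. It also preserves the probability weights
\[
\omega_k=\frac{\alpha_kg_k}{\sum_j\alpha_jg_j}.
\]
Call a critical pair \emph{normalized} if \(c\) has been chosen so that \(\sum_k\omega_kg_k=1\).

\begin{lemma}[Critical pairs]
\label{lem:critical}
Every stationary point of \(\mathcal L\) is critical. If every judge's graph is connected, \(\mathcal M\) attains its minimum over centered \(u\) and \(g\ge0\) at a critical pair. Every critical pair satisfies
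\begin{equation}
\label{eq:energy}
\sum_k\omega_kE_k\bigl[R_k\,(g_ky-x)\bigr]=0 .
\end{equation}
\end{lemma}

\begin{proof}
The loss is invariant under shifts and rescaling. At a stationary point, all partial derivatives of \(\mathcal M\) therefore vanish, which gives \eqref{eq:S} and \eqref{eq:J}.

The set of arrays \((g_ku)_{k\le K}\) with \(u\) centered and \(g\ge0\) is closed, as one sees by taking \(u\) to be a unit vector. The loss is continuous in this array. It is coercive because \(0<m_k<1\) and each graph is connected. A minimizing array can be represented with \(g\ne0\), using \(u=0\) for the zero array. Its first-order conditions are \eqref{eq:S} and \eqref{eq:J}.

Finally, \eqref{eq:J} gives \(E_k[R_kg_ky]=0\). Multiplying \eqref{eq:S} by \(t_a\) and summing over \(a\) gives \(\sum_k\omega_kE_k[R_kx]=0\).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:global}}
\label{app:global}

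We first bound the fitted gaps from below. The main step is an upper bound, which combines global optimality with the balance of residuals across each cut of the ranking. We then sharpen both bounds and prove uniqueness.

Let \(\avg{\cdot}\) be the average over all \(M^2\) pairs, with \(n_k(a,a)=0\). Diagonal pairs contribute zero to \eqref{eq:M}. We may therefore replace each \(E_k\) by \(\avg\cdot\), which multiplies \(\mathcal M\) by a positive constant. Put \(V=\avg{x^2}>0\). Let \((u,g)\) be any normalized critical pair that minimizes \(\mathcal M\) over centered \(u\) and \(g\ge0\).

\medskip\noindent\textbf{Step 1. Order and existence.} Define
\[
G(p)=\sum_k\frac{\omega_k}M\sum_j\phi_k\{g_k(p-u_j)\},\qquad
G_*(p)=\sum_k\frac{\omega_k}M\sum_j\psi_k(p-t_j).
\]
Equation~\eqref{eq:S} reads
\begin{equation}
\label{eq:GG}
G(u_a)=G_*(t_a)\qquad\text{for every }a .
\end{equation}
The normalization gives \(0<G'\le1\). Lemma~\ref{lem:curve} gives \(e^{-\Delta}\le G_*'\le e^\Delta\) on \([\min t,\max t]\). Hence \(y\) and \(x\) have the same sign and the same zeros, and
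\begin{equation}
\label{eq:lower}
|y|\ge e^{-\Delta}|x| .
\end{equation}
If \(g_k=0\), then \(\avg{yR_k}=-\avg{y\psi_k(x)}<0\), contrary to \eqref{eq:J}. So all \(g_k\) are positive, and \(\mathcal L\) attains its minimum. Every global minimizer of \(\mathcal L\) is then, after rescaling, a pair of the kind considered here. This proves part~(a).

The residual \(R_k\) has the sign of \(g_ky-\ell_k(x)\). If \(g_k>e^{3\Delta}\), then \eqref{eq:lower} and Lemma~\ref{lem:curve} give \(yR_k>0\) whenever \(x\ne0\). This contradicts the equality in \eqref{eq:J}. Thus
\begin{equation}
\label{eq:gupper}
g_k\le e^{3\Delta}.
\end{equation}

\noindent\textbf{Step 2. Judges with small \(g_k\) have small weight.} By the normalization, some judge \(k\) has \(g_k\ge1\). We claim that this judge satisfies, on every pair,
\begin{equation}
\label{eq:pointwise}
xy\le e^{2\Delta}yR_k+4e^{5\Delta}x^2 .
\end{equation}
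It suffices to take \(x>0\). If \(y\ge2e^{2\Delta}x\), then \(g_ky-\ell_k(x)\ge x\), and \eqref{eq:growth} gives \(R_k\ge e^{-2\Delta}x\). If \(y<2e^{2\Delta}x\), then \(R_k\ge-e^\Delta x\) gives
\[
xy-e^{2\Delta}yR_k\le2e^{3\Delta}xy\le4e^{5\Delta}x^2 .
\]
This proves \eqref{eq:pointwise}. Averaging and using \eqref{eq:J} yields \(\avg{xy}\le4e^{5\Delta}V\).

Write \(\bar g=\sum_k\alpha_kg_k\). Since \(\Phi_k\ge0\) and \(y\psi_k(x)\le e^\Delta xy\), we have
\[
\mathcal M(u,g)\ge-4e^{6\Delta}V\bar g .
\]
The competitor with scores \(t\) and all sensitivities \(e^{-\Delta}\) has value at most \(\frac12e^{-2\Delta}V-e^{-2\Delta}V\). Global optimality therefore gives \(\bar g\ge e^{-8\Delta}/8\). With \(\tau=e^{-11\Delta}/32\),
\begin{equation}
\label{eq:light}
\sum_{k:\,g_k\le\tau}\omega_k\le\frac\tau{\bar g}\le\frac{e^{-3\Delta}}4 .
\end{equation}

\noindent\textbf{Step 3. A bound at every cut.} Fix \(p\in(\min u,\max u)\) and let \(U=\{a:u_a>p\}\). Independently draw \(k\sim\omega\), a uniform \(a\in U\), and a uniform \(b\notin U\). Then \(x>0\) and \(y>0\). Sum \eqref{eq:S} over \(U\). Pairs inside \(U\) cancel, so the random residual \(R_k(a,b)\) has mean zero.

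This residual is always at least \(-e^\Delta\). By \eqref{eq:growth}, it is at least \(e^{-2\Delta}\) outside the event \(\{g_ky\le\ell_k(x)+1\}\). That event therefore has probability at least \(1/(1+e^{3\Delta})\ge e^{-3\Delta}/2\). By \eqref{eq:light},
\[
\Pr\{g_ky\le\ell_k(x)+1,\ g_k>\tau\}\ge e^{-3\Delta}/4 .
\]
On this last event, both \(j=a\) and \(j=b\) satisfy \(\theta_kg_k|p-u_j|\le\theta_kg_ky\le2\Delta\), and hence
\[
g_k\phi_k'\{g_k(p-u_j)\}\ge\tau e^{-2\Delta}.
\]
One side of the cut contains at least half of the candidates. Keeping only that side in the sum for \(G'\) gives
\begin{equation}
\label{eq:Glower}
G'(p)\ge\frac12\cdot\frac{e^{-3\Delta}}4\cdot\tau e^{-2\Delta}=\frac{e^{-16\Delta}}{256}.
\end{equation}
Equation~\eqref{eq:GG} now gives \(|y|\le256e^{17\Delta}|x|\). If \(g_k<e^{-18\Delta}/256\), then \(g_k|y|<|\ell_k(x)|\) whenever \(x\ne0\), contrary to \eqref{eq:J}. Together with \eqref{eq:lower} and \eqref{eq:gupper}, this shows that, for \(x\ne0\),
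\begin{equation}
\label{eq:crude}
\frac{e^{-19\Delta}}{256}\le\frac{g_ky}x\le256e^{20\Delta}.
\end{equation}
Since \(g_ky/x=\eta^\dagger/\eta^\circ\) and \(\log256<6\), the first bound in Equation~\eqref{eq:main} follows.

\medskip\noindent\textbf{Step 4. The refined bound.} In the rest of this subsection, \(C\) denotes a quantity, possibly different at each occurrence, that is at most an absolute power of \(2e^\Delta\). By \eqref{eq:growth} and \eqref{eq:crude}, we can write
\begin{equation}
\label{eq:secant}
R_k=w_k\{g_ky-\ell_k(x)\},\qquad 1/C\le w_k(a,b)\le1 .
\end{equation}
Equation~\eqref{eq:energy}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:curve} give
\[
\sum_k\omega_k\avg{w_k(g_ky-x)^2}\le\sum_k\omega_k\avg{w_k(\ell_k(x)-x)^2}\le C\nu^2V .
\]
Since \(\sum_k\omega_kg_k=1\), Jensen's inequality gives \(\avg{(y-x)^2}\le C\nu^2V\). For each judge, \eqref{eq:J} reads
\[
(g_k-1)\avg{w_ky^2}=\avg{w_ky(\ell_k(x)-y)}.
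\]
Cauchy--Schwarz and \eqref{eq:lower} now give \(|g_k-1|\le C\nu\) for every \(k\).

Put \(h=u-t\), which is centered. Then \(g_ky-\ell_k(x)\) differs from \(\nabla h\) by at most \(C\nu\). Hence \eqref{eq:S} gives
\[
\Bigl|\sum_k\frac{\omega_k}M\sum_bw_k(a,b)(h_a-h_b)\Bigr|\le C\nu\qquad\text{for every }a .
\]
If \(a\) maximizes \(h\), all terms are nonnegative and their sum is at least \(h_a/C\). The same argument applies at a minimum. Thus \(\max_a|h_a|\le C\nu\).

It remains to turn this into a relative bound. Fix \(a,b\) with \(x\ne0\). For \(\lambda\in[0,1]\), let \(u_\lambda=\lambda u_a+(1-\lambda)u_b\), and define \(t_\lambda\) in the same way. By \eqref{eq:GG},
\[
y\int_0^1G'(u_\lambda)\,d\lambda=x\int_0^1G_*'(t_\lambda)\,d\lambda .
\]
For every \(j\) and \(k\),
\begin{align*}
&\bigl|g_k\phi_k'\{g_k(u_\lambda-u_j)\}-\psi_k'(t_\lambda-t_j)\bigr|\\
&\qquad\le|g_k-1|+\Delta\,|g_k(u_\lambda-u_j)-(t_\lambda-t_j)|+\nu\le C\nu .
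\end{align*}
The two integrals therefore differ by at most \(C\nu\), and the first is at least \(1/C\) by \eqref{eq:Glower}. We conclude that
\begin{equation}
\label{eq:fine}
|g_k-1|\le C\nu,\qquad|y-x|\le C\nu|x|,\qquad|g_ky-x|\le C\nu|x|,\qquad|R_k|\le C\nu|x| .
\end{equation}
With the lower bound in \eqref{eq:crude}, this gives \(|\log(g_ky/x)|\le C\nu\). Since \(\nu\le e^\Delta\bar D^2\Delta^2\), part~(b) follows.

\medskip\noindent\textbf{Step 5. Uniqueness.} By enlarging \(A\), the hypothesis of part~(c) makes each of the finitely many quantities \(C\nu\) below smaller than \(1/2\). Let \((u,g)\) and \((\tilde u,\tilde g)\) be minimizers. Rescale them so that \(\sum_k\alpha_kg_k=\sum_k\alpha_k\tilde g_k=1\). The rescaling factors are within \(C\nu\) of one, so \eqref{eq:fine} still holds for both. Put
\[
Q^2=\sum_k\alpha_k\avg{(\tilde g_k\tilde y-g_ky)^2}.
\]
Jensen's inequality gives \(\avg{(\tilde y-y)^2}\le Q^2\). We also have
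\[
(\tilde g_k-g_k)\tilde y=(\tilde g_k\tilde y-g_ky)-g_k(\tilde y-y)
\]
and \(\avg{\tilde y^2}\ge V/4\). Hence \(\sqrt V\sum_k\alpha_k|\tilde g_k-g_k|\le4Q\). Next expand
\[
\tilde g_k\tilde y-g_ky=(\tilde g_k-g_k)(\tilde y-y)+g_k(\tilde y-y)+(\tilde g_k-g_k)y .
\]
Multiply by \(\alpha_kR_k\), average, and sum over \(k\). The last two terms vanish by \eqref{eq:S} and \eqref{eq:J}. Adding the same identity with the two minimizers exchanged gives
\[
\sum_k\alpha_k\avg{(\tilde R_k-R_k)(\tilde g_k\tilde y-g_ky)}
=-\sum_k\alpha_k(\tilde g_k-g_k)\avg{(R_k+\tilde R_k)(\tilde y-y)} .
\]
The left side is at least \(e^{-2\Delta}Q^2\), because \(|g_ky|,|\tilde g_k\tilde y|\le2\). The right side is at most \(C\nu Q^2\). So \(Q^2\le C\nu Q^2\), which forces \(Q=0\). Hence \(\tilde y=y\) and \(\tilde g=g\). \qed

\subsection{Proof of Corollary~\ref{cor:kappa} and optimality of the orders}
\label{app:kappa}

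We average the pairwise bounds and expand the first-order condition of each judge. Since \(2\kappa_k^2=\avg{\eta_{abk}^2}\), the first claim follows from Equation~\eqref{eq:main}.

Now let \(\Delta\le1\) and let the position effects be constant. All constants \(C\) above are then absolute, and \(\nu=O(\bar D^2\Delta^2)\). Integrating \eqref{eq:ellprime} gives
\[
\ell_k(x)-x=\tfrac1{12}D_k^2(1+D_k^2)\Delta_k^2x^3+O(\bar D^2\Delta^4|x|).
\]
Put \(q_k=g_ky-x\), which is \(O(\nu|x|)\) by \eqref{eq:fine}. The weights in \eqref{eq:secant} are averages of \(\phi_k'\) over bounded intervals, so \(w_k=1+O(\Delta^2)\). Equation~\eqref{eq:J} becomes \(\avg{w_k(x+q_k)(q_k+x-\ell_k(x))}=0\). Hence
\[
\avg{xq_k}=\avg{x(\ell_k(x)-x)}+O(\bar D^2\Delta^4V).
\]
Therefore
\[
\frac{\kappa_k^\dagger}{(1-D_k^2)\kappa_k^*}
=\left(\frac{\avg{(x+q_k)^2}}V\right)^{1/2}
=1+\frac{D_k^2(1+D_k^2)}{12}\,\frac{\Delta_k^2\avg{x^4}}V+O(\bar D^2\Delta^4).
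\]
For centered \(t\), we have \(V=2\RMS(t)^2\) and \(\avg{x^4}=\{2\kurt(t)+6\}\RMS(t)^4\). Also \(\kappa_k^*=\Delta_k\RMS(t)\). This proves Equation~\eqref{eq:kappa}. \qed

\medskip\noindent\textbf{Optimality.} Take \(M=2\), \(K=1\) and constant \(\beta\). The fit reproduces the pooled mean, so \(\eta^\dagger/\eta^\circ=\ell_1(1)\). By \eqref{eq:ellprime}, \(\ell_1'(x)\) increases to \(\cosh(\Delta x)\) as \(\beta\to\infty\). Thus \(\log\ell_1(1)\to\log(\sinh\Delta/\Delta)\), which is at least an absolute multiple of \(\min(\Delta,\Delta^2)\). Also \(\ell_1'(x)\ge1+\bar D^2\tanh^2(\Delta x/2)\). For \(\Delta\le1\), this makes \(\log\ell_1(1)\) at least an absolute multiple of \(\bar D^2\Delta^2\).

\subsection{Inequalities for regular designs}
\label{app:laplace}

We record three consequences of the connectivity condition. The proofs use the standard maximum principle and heat-semigroup bound for graph Laplacians. For \(h\in\mathbb R^M\), write \(\norm h_1=M^{-1}\sum_a|h_a|\) and \(\norm h_2=\RMS(h)\). For a symmetric matrix \(W\), let \((L_Wh)_a=\sum_bW_{ab}(h_a-h_b)\).

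\begin{lemma}
\label{lem:laplace}
Assume \(\Lambda\)-regularity. Let \(W\) be symmetric, with \(W_{ab}\ge M\sum_kc_k\pi_k(a,b)\) for \(a\ne b\), where \(c_k\ge0\) and \(c=\sum_kc_k>0\). For every centered \(h\) and every judge \(k\),
\[
\osc(h)\le\frac{4\Lambda}c\norm{L_Wh}_\infty,\qquad
\norm h_2^2\le\frac\Lambda2E_k(\nabla h)^2,\qquad
\norm h_1\le4\Lambda E_k|\nabla h| .
\]
\end{lemma}

\begin{proof}
The judges satisfying one of the two connectivity alternatives have total weight at least \(c/2\). For the first alternative, \(W_{ab}\ge c/(2\Lambda M)\). At a maximum of \(h\), we then have \((L_Wh)_a\ge ch_a/(2\Lambda)\). The corresponding inequality at a minimum gives the first claim.

For the second alternative, the eigenvalues of \(L_W\) on centered vectors are at least \(\lambda=c(1+\log M)/(2\Lambda)\). With \(f=L_Wh\), we have \(h=\int_0^\infty e^{-pL_W}f\,dp\). The matrices \(e^{-pL_W}\) are stochastic, and \(\norm\cdot_\infty\le\sqrt M\norm\cdot_2\). Hence
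\[
\norm h_\infty\le\norm f_\infty\int_0^\infty\min\{1,\sqrt Me^{-\lambda p}\}\,dp
=\frac{1+\frac12\log M}\lambda\norm f_\infty\le\frac{2\Lambda}c\norm f_\infty .
\]
This proves the first claim. The second follows directly from either alternative.

For the third, take \(W=M\pi_k\). Let \(\chi\) be the centered vector for which \(L_W\chi\) equals \(\operatorname{sign}(h)\) minus its mean. The first claim gives \(\osc(\chi)\le8\Lambda\). Thus
\[
\norm h_1=\frac1M\sum_ah_a(L_W\chi)_a=\tfrac12E_k[\nabla h\,\nabla\chi]\le4\Lambda E_k|\nabla h| .\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:shift} and Corollary~\ref{cor:general}}
\label{app:shift}

We first invert the linearized stationarity equations in the entrywise norm. We then show that global minimizers in case~(a), and all stationary points in case~(b), lie within \(C\delta\) of \(\xi^\circ\). Uniqueness and the expansion follow together.

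Here \(C\) may change from line to line and has the dependence stated in the relevant part of the theorem. We take \(\delta\) below a constant with the same dependence. Write \(h=u-t\), \(v=\log g\) and \(\zeta=(h,v)\). The constraints say that \(h\) is centered and \(v_{\mathrm{ref}}=0\). Then \(\norm{\xi-\xi^\circ}\) equals \(\norm\zeta:=\max\{\osc(h),\norm v_\infty\}\).

\medskip\noindent\textbf{Step 1. The linearized equations.} Put \(X_k\zeta=\nabla h+v_kx\) and \(w_k^\circ=\phi_k'(x)\in[e^{-\Delta},1]\). The derivative of the predictor at \(\xi^\circ\) in direction \(\zeta\) is \(\theta_kX_k\zeta\). The derivative at \(\xi^*\) has the same form, up to positive rescalings. Each of \(H^*\succ0\) and \(H(\xi^\circ)\succ0\) is therefore equivalent to injectivity of \(\zeta\mapsto(X_k\zeta)_k\), restricted to observed pairs. Define \(\mathcal A\zeta\in\mathbb R^{M+K}\) by
\[
(\mathcal A\zeta)_a=M\sum_k\alpha_k\sum_b\pi_k(a,b)\,(w_k^\circ X_k\zeta)(a,b),\qquad
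(\mathcal A\zeta)_k=E_k[w_k^\circ\,x\,X_k\zeta].
\]
We claim that every \(\zeta\) satisfying the constraints obeys
\begin{equation}
\label{eq:linear}
\norm\zeta\le C\norm{\mathcal A\zeta}_\infty .
\end{equation}
Write \(S=\norm{\mathcal A\zeta}_\infty\). For any \((h,v)\), constrained or not, antisymmetry gives
\begin{equation}
\label{eq:linenergy}
\sum_k\alpha_kE_k[w_k^\circ(X_k\zeta)^2]
=\frac2M\sum_ah_a(\mathcal A\zeta)_a+\sum_k\alpha_kv_k(\mathcal A\zeta)_k .
\end{equation}
In case~(a), injectivity makes the left side at least \(\norm\zeta^2/C\). The right side is at most \(3S\norm\zeta\), which proves \eqref{eq:linear}.

In case~(b), put \(\bar v=\sum_k\alpha_kv_k\), \(\hat h=h+\bar vt\) and \(\hat v_k=v_k-\bar v\). This change leaves every \(X_k\zeta\) unchanged. Apply \eqref{eq:linenergy} to \((\hat h,\hat v)\). By Lemma~\ref{lem:laplace}, its left side is at least
\[
\frac1C\sum_k\alpha_k\norm{\hat h+\hat v_kt}_2^2
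=\frac1C\Bigl(\norm{\hat h}_2^2+\norm t_2^2\sum_k\alpha_k\hat v_k^2\Bigr).
\]
Since \(\norm t_2\ge1/\Lambda\), Cauchy--Schwarz on the right side gives \(\sum_k\alpha_k|\hat v_k|\le CS\). With \(W=M\sum_k\alpha_k\pi_kw_k^\circ\), the candidate coordinates and the load condition give
\[
\norm{L_W\hat h}_\infty\le S+\Lambda\sum_k\alpha_k|\hat v_k|\le CS .
\]
So \(\osc(\hat h)\le CS\) by Lemma~\ref{lem:laplace}. The judge coordinates give \(|\hat v_k|E_k[w_k^\circ x^2]\le S+\osc(\hat h)\), and \(E_k[w_k^\circ x^2]\ge2e^{-\Delta}\Lambda^{-3}\). Hence \(|\hat v_k|\le CS\) for every \(k\). Since \(\bar v=-\hat v_{\mathrm{ref}}\), Equation~\eqref{eq:linear} follows. It also shows that \(H^*\succ0\) in case~(b).

\medskip\noindent\textbf{Step 2. Localization in case (a).} Consider a parameter with \(\mathcal L(\xi)\le\mathcal L(\xi^\circ)\). Put \(q_k=g_ky-x\) and \(\bar q=\sum_k\alpha_kE_k|q_k|\). Integrating \eqref{eq:growth} gives
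\[
\Phi_k(x+q)-\Phi_k(x)-\phi_k(x)q\ge\frac{e^{-2\Delta}}2\,\frac{q^2}{1+|q|}.
\]
The function \(p\mapsto p^2/(1+p)\) is convex on \([0,\infty)\). Equation~\eqref{eq:M} therefore gives
\[
0\ge\frac{e^{-2\Delta}}2\,\frac{\bar q^2}{1+\bar q}-\delta\bar q .
\]
So \(\bar q\le C\delta\), and \(|q_k|\le C\delta\) on every observed pair.

Following \citet{liu2026}, we pass to inverse sensitivities. Put \(\tilde v_k=1-1/g_k\), so that \(\tilde v_{\mathrm{ref}}=0\) and
\[
X_k(h,\tilde v)=q_k/g_k=(1-\tilde v_k)q_k .
\]
Injectivity gives \(\norm{(h,\tilde v)}\le C\delta(1+\norm{\tilde v}_\infty)\). For small \(\delta\), it follows that \(\norm{(h,\tilde v)}\le C\delta\), and hence \(\norm\zeta\le C\delta\). The sublevel set is thus compact. A global minimizer exists, and every global minimizer has \(\norm\zeta\le C\delta\).

\medskip\noindent\textbf{Step 3. Localization in case (b).} Let \((u,g)\) be any normalized critical pair. We do not impose \(g_{\mathrm{ref}}=1\) until the end of this step.

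\textbf{(i) Average bounds.} Put \(q_k=g_ky-x\), and now let \(\bar q=\sum_k\omega_kE_k|q_k|\). Equations~\eqref{eq:energy} and~\eqref{eq:growth}, with Jensen's inequality, give \(e^{-2\Delta}\bar q^2/(1+\bar q)\le\delta\bar q\). So \(\bar q\le C\delta\). By Lemma~\ref{lem:laplace} and the normalization,
\[
\norm{u-t}_1\le\sum_k\omega_k\norm{g_ku-t}_1\le C\delta .
\]
Since \(|t_a|\le1\), we have \(\norm t_1\ge\norm t_2^2\ge\Lambda^{-2}\), and thus \(\norm u_1\ge1/C\). Writing \((g_k-1)u=(g_ku-t)-(u-t)\) yields
\begin{equation}
\label{eq:gavg}
\sum_k\omega_k|g_k-1|\le C\delta .
\end{equation}
In particular, the set \(\mathcal G=\{k:|g_k-1|\le\frac12\}\) has \(\omega\)-weight at least \(\frac12\).

\textbf{(ii) Every candidate.} Define the nondecreasing functions
\[
N_{ab}(q)=M\sum_k\omega_k\pi_k(a,b)\bigl[\phi_k\{g_k(t_a-t_b+q)\}-\phi_k\{g_k(t_a-t_b)\}\bigr].
\]
They satisfy \(N_{ba}(-q)=-N_{ab}(q)\). For \(0<|q|\le1\),
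\begin{equation}
\label{eq:Nlower}
\frac{N_{ab}(q)}q\ge W^0_{ab}:=\frac{e^{-3\Delta}}2M\sum_{k\in\mathcal G}\omega_k\pi_k(a,b).
\end{equation}
Equation~\eqref{eq:S} becomes
\begin{equation}
\label{eq:network}
\sum_bN_{ab}(h_a-h_b)=f_a:=M\sum_k\omega_k\sum_b\pi_k(a,b)\{n_k-\phi_k(g_kx)\}(a,b).
\end{equation}
The vector \(f\) is centered. The load condition and \eqref{eq:gavg} give \(\norm f_\infty\le C\delta\).

Let \(\tilde N_{ab}\) agree with \(N_{ab}\) on \([-1,1]\) and equal \(|q|N_{ab}(q/|q|)\) elsewhere. It satisfies \eqref{eq:Nlower} for all \(q\ne0\). The shift-invariant function
\[
\tilde h\longmapsto\frac12\sum_{a,b}\int_0^{\tilde h_a-\tilde h_b}\tilde N_{ab}(q)\,dq-\sum_af_a\tilde h_a
\]
is therefore coercive on centered vectors. A centered minimizer \(\tilde h\) solves \eqref{eq:network} with \(\tilde N\) in place of \(N\). Put \(W_{ab}=\tilde N_{ab}(\tilde h_a-\tilde h_b)/(\tilde h_a-\tilde h_b)\), with \(W_{ab}=W^0_{ab}\) when the denominator vanishes. Then \(W\) is symmetric, \(W\ge W^0\) entrywise, and \(L_W\tilde h=f\). Lemma~\ref{lem:laplace} gives \(\osc(\tilde h)\le C\delta\le1\). So \(\tilde h\) solves \eqref{eq:network} itself.

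Subtracting the equations for \(h\) and \(\tilde h\), and pairing with \(h-\tilde h\), gives
\[
\sum_{a,b}\{N_{ab}(h_a-h_b)-N_{ab}(\tilde h_a-\tilde h_b)\}\{(h_a-h_b)-(\tilde h_a-\tilde h_b)\}=0 .
\]
All terms are nonnegative. Moreover, \(N_{ab}\) is strictly increasing on each edge of the connected graph of any judge in \(\mathcal G\). Hence \(h=\tilde h\), and \(\osc(h)\le C\delta\).

\textbf{(iii) Every judge.} The function \(J_k(p)=E_k[y\{\phi_k(py)-n_k\}]\) is nondecreasing. We have \(|y-x|\le C\delta\) and \(E_kx^2\ge2\Lambda^{-3}\). So \(|J_k(1)|\le C\delta\), and \(J_k'\ge1/C\) on \([0,2]\). Thus \(J_k(0)<0\), and the only zero of \(J_k\) is within \(C\delta\) of one. Equation~\eqref{eq:J} gives \(g_k>0\) and \(|g_k-1|\le C\delta\).

After rescaling to \(g_{\mathrm{ref}}=1\), we have \(\norm\zeta\le C\delta\). By Lemma~\ref{lem:critical}, a global minimizer of \(\mathcal L\) exists, and every stationary point satisfies this bound.

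\medskip\noindent\textbf{Step 4. Uniqueness and expansion.} Stationary points are zeros of the map
\[
\mathcal F(\zeta)_a=M\sum_k\alpha_ke^{v_k}\sum_b\pi_k(a,b)R_k(a,b),\qquad
\mathcal F(\zeta)_k=E_k[(x+\nabla h)R_k],
\]
where \(R_k=\phi_k\{e^{v_k}(x+\nabla h)\}-n_k\). Each coordinate is a weighted sum, of total weight at most \(C\), of functions of the two scalars \(h_a-h_b\) and \(v_k\). For \(\norm\zeta\le1\), their second derivatives are bounded by \(C\). At \(\zeta=0\), we have \(|R_k|\le\delta\), and the derivative of \(\mathcal F\) differs from \(\mathcal A\) only by terms with a factor \(R_k\). In the operator norm from \(\norm\cdot\) to \(\norm\cdot_\infty\),
\begin{equation}
\label{eq:jac}
\norm{\mathcal F'(\zeta)-\mathcal A}\le C(\norm\zeta+\delta)\qquad\text{for }\norm\zeta\le1 .
\end{equation}
Let \(\zeta\) and \(\tilde\zeta\) be zeros of norm at most \(C\delta\). Equations~\eqref{eq:linear} and~\eqref{eq:jac} give \(\norm{\zeta-\tilde\zeta}\le C\delta\norm{\zeta-\tilde\zeta}\), so \(\zeta=\tilde\zeta\). With Steps~2 and~3, this proves both uniqueness statements.

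Let \(\zeta_1\) represent the linear term in Equation~\eqref{eq:shift}. By the definitions of \(H\) and \(r\), it minimizes
\[
\sum_k\alpha_kE_k\bigl[\tfrac12w_k^\circ(X_k\zeta)^2-\{n_k-\phi_k(x)\}X_k\zeta\bigr]
\]
under the constraints. This function is invariant under \((h,v)\mapsto(h+ct+c'\mathbf 1,v-c\mathbf 1)\), so \(\zeta_1\) is also an unconstrained minimizer. Its normal equations are \(\mathcal A\zeta_1=-\mathcal F(0)\). For the minimizer \(\zeta\) of the loss, \eqref{eq:jac} gives
\[
\norm{\mathcal A(\zeta-\zeta_1)}_\infty=\norm{\mathcal F(\zeta)-\mathcal F(0)-\mathcal A\zeta}_\infty\le C\delta^2 .
\]
Equation~\eqref{eq:linear} now proves Equation~\eqref{eq:shift}. \qed

\medskip\noindent\textbf{Proof of Corollary~\ref{cor:general}.} Equation~\eqref{eq:deltabound} gives \(\delta\le e^{\Delta_0}\bar D^2\Delta^2\). The ratio in the corollary equals \(g_k\norm u_2/\norm t_2\). Theorem~\ref{thm:shift} gives \(|\log g_k|\le C\delta\) and \(\norm{u-t}_2\le C\delta\), while \(\norm t_2\ge1/C\). \qed

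\subsection{Proof of Proposition~\ref{prop:limits}}
\label{app:limits}

We construct two panels in which the order-averaged verdicts of the judges call for different scores.

\medskip\noindent\textbf{(a) No minimizer.} Give both judges sensitivity one and position effect \(\beta\). Let \(f(p)\) be the order-averaged log-odds at true gap \(p\). By \eqref{eq:ellprime}, \(f'\) is strictly increasing for \(p>0\). Since \(f(0)=0\), we have \(f(2)>2f(1)\). Choose \(c\in(1,2)\) with \(f(c)>2f(1)\), and take the scores \(0,1,2,c\), shifted to sum to zero.

Judge~1 is the reference judge and compares \(\{1,2\}\), \(\{2,3\}\) and \(\{1,4\}\) equally often. Judge~2 compares only \(\{3,4\}\). Both orders are equally likely. The first graph is a spanning tree and the second judge sees a nonzero gap, so \(H^*\succ0\).

Let \(\mathcal L_1\) and \(\mathcal L_2\) be the conditional losses of the two judges. Both are nonnegative. The strictly convex, coercive function \(\mathcal L_1\) is minimized by fitting the tree exactly, which gives \(s_4-s_3=f(c)-2f(1)>0\). Hence \(\mathcal L_1\ge\min\mathcal L_1+c_0\) on \(\{s_3\ge s_4\}\), for some \(c_0>0\). Choose \(\rho_2>0\) so small that \(\rho_1c_0>\rho_2\log2\).

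On \(\{s_3<s_4\}\), we have \(\mathcal L_2>\log2\) for every \(\gamma_2>0\), because \(m_2(3,4)>\frac12\). Thus \(\mathcal L>\rho_1\min\mathcal L_1+\rho_2\log2\) everywhere. This value is approached by minimizing \(\mathcal L_1\) and letting \(\gamma_2\downarrow0\). The infimum is not attained.

\medskip\noindent\textbf{(b) Two minimizers.} Take \(n\) candidates with score \(1\), \(n\) with score \(-1\), and two outliers with scores \(\pm5\). Judge~1 has sensitivity \(\tau\) and no position effect. Judge~2 has sensitivity \(S\) and position effect \(3S\). A common rescaling restores the reference constraint and changes no predictor.

Global minimizers exist by Theorem~\ref{thm:global}. For fixed sensitivities, the loss is strictly convex in the centered scores. Every global minimizer therefore shares the permutation and reflection symmetries of the example. It also preserves the order. Its scores are thus proportional to \(\pm p\) on the two groups and \(\pm1\) on the outliers, with \(0<p<1\).

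For \(p\in[0,1]\), let \(s(p)\) be this score vector and define
\[
I_k(p)=\max_{\gamma\ge0}\sum_{a<b}\Bigl[\{m_k(a,b)-\tfrac12\}\gamma\{s_a(p)-s_b(p)\}-\log\cosh\frac{\gamma\{s_a(p)-s_b(p)\}}2\Bigr].
\]
Each summand is at most \(\log2\). The summand for the two outliers tends to \(-\infty\) as \(\gamma\to\infty\), uniformly in \(p\). So \(I_k\) is continuous, and it is nonnegative. Global minimizers of \(\mathcal L\) correspond to maximizers of \(\rho_1I_1+\rho_2I_2\). Put \(p_0=2/\sqrt n\), with \(n>100\).

Judge~1 is correctly specified, so \(I_1\) has the unique maximizer \(1/5>p_0\). As \(\tau\to0\), the optimal \(\gamma\) is \(O(\tau)\). A quadratic expansion shows that \(I_1(p_0)/I_1(1/5)\) tends to the squared cosine between \(s(p_0)\) and \(s(1/5)\). This equals
\[
\frac{(np_0+5)^2}{(n+25)(np_0^2+1)},
\]
which tends to \(4/5\) as \(n\to\infty\).

For judge~2, let \(\frac12+e_S\) be the pooled mean between the two groups. As \(S\to\infty\), we have \(e_S\to0\). On each of the \(4n+1\) pairs containing an outlier, the pooled mean of the better candidate tends to one. Hence
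\[
\liminf_{S\to\infty}I_2(0)\ge(4n+1)\log2 .
\]
The gaps of \(s(p)\) on those \(4n+1\) pairs sum to \(4n+2\), so they contribute at most \((2n+1)\gamma\). The \(n^2\) pairs between the groups contribute \(n^2\{2e_S\gamma p-\log\cosh(\gamma p)\}\). Define
\[
\Gamma(c)=\sup_{q\ge0}(cq-\log\cosh q).
\]
This function is nondecreasing and equals \(c^2/2+O(c^4)\) as \(c\downarrow0\). For all \(p\ge p_0\),
\[
I_2(p)\le n^2\,\Gamma\Bigl(\frac{2n+1}{n^2p_0}+2e_S\Bigr).
\]
As \(S\to\infty\) and then \(n\to\infty\), the right side is \((\frac12+o(1))n\). Since \(1/(8\log2)<0.19\), we can fix \(n\) large, then \(\tau\) small and \(S\) large, so that
\[
I_1(p_0)<0.81\max I_1,\qquad
\max_{p\ge p_0}I_2(p)<0.19\max I_2 .
\]
For any judge frequencies, it follows that
\[
\rho_1I_1(p_0)+\rho_2I_2(p_0)<\max\{\rho_1\max I_1,\ \rho_2\max I_2\}\le\max(\rho_1I_1+\rho_2I_2).
\]
So \(p_0\) is never a maximizer. Now subtract the maximum of \(\rho_1I_1+\rho_2I_2\) over \([0,p_0]\) from its maximum over \([p_0,1]\). The difference is continuous in \(\rho_2\), positive at \(\rho_2=0\), and negative at \(\rho_2=1\). It vanishes at some \(\rho_2\in(0,1)\). For that frequency, there is a global maximizer on each side of \(p_0\), and their predictors differ. \qed

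\end{document}
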